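# Capacity of Group-invariant Linear Readouts by Exchanging Constraints: Why Do Separable Dichotomies Count Subsets?

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariance limits how many objects a linear readout can classify under all of their views. Farrell, Bordelon, Trivedi and Pehlevan showed that the fraction of separable dichotomies is given by Cover's formula, evaluated at the dimension of the subspace fixed by the group. Their proof invokes the orthogonality relations for irreducible representations and Cover's Function Counting Theorem. We give a short, self-contained proof of the full theorem that uses neither. For each object, the choice between a nonnegative and a nonpositive output can be exchanged for the choice between a zero and an unconstrained output, without changing the number of solvable problems. After these exchanges only linear equations remain, and the formula is a count of subsets. No points are projected to a lower dimension, and no recurrence is solved.

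## 1 Introduction

A system that recognizes objects should give the same answer when an object is shifted or rotated. Group-equivariant networks (Cohen & Welling, 2016) build such transformations into their features, so that the views of an object form an orbit of a linear group action. The expressivity of these features can be measured by the **perceptron capacity**: the fraction of binary labelings, or **dichotomies**, of the objects that a hyperplane can realize.

Farrell et al. (2022, Theorem 1) determined this fraction for every representation of a compact group. They replace each orbit by its centroid, locate the centroids using the orthogonality relations, and then cite Cover (1965) for the count. The counting thus takes place inside the cited theorem, whose usual proof is a recursion in both the number of points and the dimension.

This paper contributes the following:

- We obtain the count directly from one property of convex sets, with the points and the dimension held fixed throughout.
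- We prove every assertion of the theorem from this property, linear algebra, and the invariance of the Haar measure. Cover's theorem comes out as the case of the trivial group.

### 1.1 Related works

Two bodies of work bear on the proof. The first concerns group averaging. The theorem and the reduction to centroids are due to Farrell et al. (2022), and we reprove that reduction by their argument. That the group average projects onto the fixed vectors is a textbook fact with a direct proof (Fulton & Harris, 2004, §2.2), which we use in place of the orthogonality relations. We claim no novelty for these steps.

The second concerns counting the regions cut out by hyperplanes. The classical proof restricts the problem to one hyperplane and solves the resulting recurrence (Schläfli, 1950; Wendel, 1962; Cover, 1965; see Morrison, 2013, for an exposition). Combined with averaging, this is the simplest earlier route to the theorem that we know. Other proofs use alternating sums over intersections (Winder, 1966; Zaslavsky, 1975), the lowest vertex of each region (Matoušek, 2002, §6.1), the point of each region nearest to a generic point (Kabluchko, 2020; Lofano & Paolini, 2021), or deformation to a special configuration (Kabluchko & Tarasov, 2026).

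Closest to our argument is Lawrence's (1983) theorem that the closed orthants met by a convex set form a *lopsided* set. Lemma 1 below can be deduced from that theory (see Bandelt et al., 2026; for related results on arrangements, see Gärtner & Welzl, 1994). We prove it directly by combining two familiar ideas: the additivity of the Euler characteristic on convex sets (Klain & Rota, 1997), and treating one coordinate at a time, as in the shifting proofs of the Sauer–Shelah lemma (Alon, 1983; Frankl, 1983). Our contribution is the resulting short derivation of the capacity.

## 2 Problem formulation

Let $G$ be a compact group and $\pi:G\to GL(\mathbb R^N)$ a representation, continuous as usual but not necessarily orthogonal. We are given $P\ge1$ feature vectors $\mathbf r^\mu\in\mathbb R^N$, indexed by $\mu\in[P]=\{1,\dots,P\}$. Their orbits $\{\pi(g)\mathbf r^\mu:g\in G\}$ are called **$\pi$-manifolds**. A dichotomy $y\in\{\pm1\}^P$ is **separable** if some $\mathbf w\in\mathbb R^N$ satisfies

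$$
y^\mu\,\mathbf w^\top\pi(g)\mathbf r^\mu>0\qquad\text{for all } g\in G,\ \mu\in[P].
$$

Angle brackets denote the average over the Haar probability measure of $G$, which is invariant under left and right multiplication. Writing $\langle\pi\rangle=\langle\pi(h)\rangle_{h\in G}$, we therefore have

$$
\pi(g)\langle\pi\rangle=\langle\pi\rangle=\langle\pi\rangle\pi(g)\qquad\text{for all }g\in G. \tag{1}
$$

The **centroid** of the $\mu$th manifold is $\mathbf c^\mu=\langle\pi\rangle\mathbf r^\mu$. The **fixed point subspace** consists of the vectors $\mathbf v$ with $\pi(g)\mathbf v=\mathbf v$ for all $g$. A nonzero $G$-stable subspace is **irreducible** if its only stable subspaces are $0$ and itself, and it is a **trivial** irreducible if it is a line of fixed vectors.

## 3 Perceptron Capacity by Exchange of Constraints

We first prove the exchange lemma, which involves neither the group nor any genericity assumption, and then the theorem.

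### 3.1 Exchanging inequalities for equations

Let $K\subseteq\mathbb R^N$ be convex, and let $\mathbf c^1,\dots,\mathbf c^m$ be any vectors in $\mathbb R^N$. A **word** $s\in\{+,-,0,*\}^m$ places one constraint on each output $\mathbf w^\top\mathbf c^\mu$:

| letter $s_\mu$ | $+$ | $-$ | $0$ | $*$ |
|---|---|---|---|---|
| constraint on $\mathbf w^\top\mathbf c^\mu$ | $\ge0$ | $\le0$ | $=0$ | none |

The word is **feasible** if some $\mathbf w\in K$ meets all of its constraints.

**Lemma 1.** *The sets $\{+,-\}^m$ and $\{0,*\}^m$ contain equally many feasible words.*

*Proof.* Fix every letter except the $j$th. Let $K_+,K_-,K_0,K_*\subseteq K$ be the solution sets for the four choices of that letter.

The set $K_*=K_+\cup K_-$ is nonempty exactly when *at least one* of $K_+,K_-$ is. The set $K_0=K_+\cap K_-$ is nonempty exactly when *both* are, because a segment from $K_+$ to $K_-$ stays in the convex set $K_*$ and contains a point with $\mathbf w^\top\mathbf c^j=0$. So the pairs $(K_+,K_-)$ and $(K_0,K_*)$ have the same number of nonempty members.

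Summing over the other letters, we may replace the alphabet $\{+,-\}$ by $\{0,*\}$ in position $j$ without changing the number of feasible words, whatever the alphabets in the other positions. Do this for $j=1,\dots,m$. ∎

### 3.2 The capacity theorem and VC dimension

Vectors in an $n$-dimensional space are in **general position** if any $n$ or fewer of them are linearly independent. Define

$$
f(P,n)=2^{1-P}\sum_{k=0}^{n-1}\binom{P-1}{k},
$$

where an empty sum is $0$ and $\binom{P-1}{k}=0$ for $k\ge P$.

**Theorem 1** (Farrell et al., 2022). *Let $V_0=\operatorname{range}\langle\pi\rangle$ and $N_0=\dim V_0$. Then $V_0$ is the fixed point subspace, and $N_0$ is the number of trivial summands in any decomposition of $\pi$ into irreducible representations. If the $P$ centroids are in general position in $V_0$, then the fraction of separable dichotomies of the $\pi$-manifolds is $f(P,N_0)$.*

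*Proof.* **Averaging.** By (1), every vector of $V_0$ is fixed. Conversely, a fixed vector $\mathbf v$ equals $\langle\pi\rangle\mathbf v$ and so lies in $V_0$.

In a direct sum of irreducibles, a vector is fixed exactly when all its components are. A nonzero fixed component spans a stable line, which must be its whole summand. Hence $V_0$ is the sum of the trivial summands, and there are $N_0$ of them.

Next, a dichotomy $y$ is separable if and only if some $\mathbf w$ satisfies

$$
y^\mu\,\mathbf w^\top\mathbf c^\mu>0\qquad\text{for all }\mu\in[P]. \tag{2}
$$

Indeed, averaging the separation inequalities over $G$ gives (2). Given (2), the readout $\langle\pi\rangle^\top\mathbf w$ separates the manifolds, since $\mathbf w^\top\langle\pi\rangle\pi(g)\mathbf r^\mu=\mathbf w^\top\mathbf c^\mu$ by (1).

**Counting.** Apply Lemma 1 to $\mathbf c^1,\dots,\mathbf c^{P-1}$ and $K=\{\mathbf w:\mathbf w^\top\mathbf c^P=1\}$. The feasible words of each kind are as follows.

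(a) *A word in $\{0,*\}^{P-1}$ is feasible exactly when it has fewer than $N_0$ zeros.* Let $S$ be the set of positions of its zeros. If $|S|<N_0$, the centroids indexed by $S\cup\{P\}$ are independent, so their outputs can be prescribed freely. If $|S|\ge N_0$, the centroids indexed by $S$ span $V_0$, so zero outputs on them force $\mathbf w^\top\mathbf c^P=0$.

(b) *A word $s\in\{+,-\}^{P-1}$ is feasible exactly when the dichotomy $y=(s,+)$ is separable.* A solution of (2) has a positive multiple in $K$, which shows that $s$ is feasible. Conversely, let $\mathbf w\in K$ meet the constraints of $s$, and put $S=\{\mu:\mathbf w^\top\mathbf c^\mu=0\}$. By (a), $|S|<N_0$, so some $\mathbf u$ has $\mathbf u^\top\mathbf c^\mu=y^\mu$ for all $\mu\in S$. Then $\mathbf w+\varepsilon\mathbf u$ satisfies (2) for small $\varepsilon>0$.

By Lemma 1, there are thus $\sum_{k<N_0}\binom{P-1}{k}$ separable dichotomies with $y^P=+1$. Negating $\mathbf w$ shows that there are equally many with $y^P=-1$. Dividing the total by $2^P$ gives $f(P,N_0)$. ∎

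**Remark:** No boundary cases need separate treatment. The proof covers $P\le N_0$, the case $P=1$ (the word is empty), and the case $N_0=0$ ($K$ is empty).

**Remark:** The existence of a decomposition into irreducibles is needed only to give meaning to the clause about trivial summands. Its standard proof is recalled in Appendix A.

**Remark:** As Wendel (1962) observed, $f(P,N_0)$ is the probability of fewer than $N_0$ heads in $P-1$ tosses of a fair coin. The proof supplies the coin. Giving an object a random label has the same effect on the probability of success as tossing a coin, spending one dimension on the object after heads, and ignoring it after tails. The readout succeeds if a dimension is left for the last object.

The VC dimension found by Farrell et al. follows in the usual way.

**Corollary 1.** *The largest number of $\pi$-manifolds on which every dichotomy can be separable is $N_0$.*

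*Proof.* The vectors of a basis of $V_0$ are their own centroids, and (2) is solvable on them for every $y$. If $P>N_0$, any $P$ centroids satisfy a nontrivial relation $\sum_\mu a_\mu\mathbf c^\mu=0$. Choose labels with $y^\mu a_\mu\ge0$. Then (2) would give $0=\sum_\mu a_\mu\mathbf w^\top\mathbf c^\mu>0$. ∎

## 4 Example Application: The cyclic group $Z_6$

We trace the exchanges for one of the direct sum representations considered by Farrell et al. Let $Z_6$ act on $\mathbb R^2\oplus\mathbb R^3$ by cyclically shifting both blocks. Averaging replaces each entry by the mean of its block, so $N_0=2$.

Take three objects whose block means are $(1,0)$, $(1,1)$ and $(0,1)$. On $K$, the weights in the second block sum to $1$. If those in the first block sum to $t$, the first two outputs are $t$ and $t+1$.

| alphabets | feasible words | infeasible word |
|---|---|---|
| $\{+,-\}\times\{+,-\}$ | $(+,+),\ (-,+),\ (-,-)$ | $(+,-)$ |
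| $\{0,*\}\times\{+,-\}$ | $(*,+),\ (0,+),\ (*,-)$ | $(0,-)$ |
| $\{0,*\}\times\{0,*\}$ | $(*,*),\ (0,*),\ (*,0)$ | $(0,0)$ |

Each row has three feasible words, and in the last row they are the words with fewer than two zeros. Six of the eight dichotomies are therefore separable, in agreement with $f(3,2)=3/4$.

## 5 Discussion and Conclusion

The capacity of an equivariant representation reduces to counting which systems of linear equations can be solved. The table compares this proof with the original one, with the proof of Cover's theorem included in the latter.

| task | Farrell et al. with Cover's proof | this proof |
|---|---|---|
| identify $V_0$ | complete reducibility and orthogonality relations | identity (1) |
| pass to centroids | averaging | the same |
| geometric input | a segment crosses a hyperplane; a small perturbation breaks ties | the same |
| lower the dimension | project the points, match their dichotomies with the original ones, recheck general position | not needed |
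| obtain the formula | set up a two-parameter recurrence, find its boundary values, solve it | count subsets of size less than $N_0$ |

The saving in the first row is standard, and the main simplification lies in the last two. The classical argument treats an equation $\mathbf w^\top\mathbf c^\mu=0$ as a new instance of the problem in one dimension fewer, so it must restore the hypotheses at every step. Lemma 1 keeps the equation as one more convex constraint. General position is then used only before the first exchange and after the last, and the binomial coefficients appear as numbers of subsets.

## References

N. Alon. On the density of sets of vectors. *Discrete Mathematics*, 46:199–202, 1983.

H.-J. Bandelt, V. Chepoi, A. Dress, and J. Koolen. Geometry of ample/lopsided sets. arXiv:2603.27835, 2026.

T. Cohen and M. Welling. Group equivariant convolutional networks. In *ICML*, 2016.

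T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 14:326–334, 1965.

M. Farrell, B. Bordelon, S. Trivedi, and C. Pehlevan. Capacity of group-invariant linear readouts from equivariant representations: How many objects can be linearly classified under all possible views? In *ICLR*, 2022. arXiv:2110.07472.

P. Frankl. On the trace of finite sets. *Journal of Combinatorial Theory, Series A*, 34:41–45, 1983.

W. Fulton and J. Harris. *Representation Theory: A First Course*. Springer, 2004.

B. Gärtner and E. Welzl. Vapnik–Chervonenkis dimension and (pseudo-)hyperplane arrangements. *Discrete & Computational Geometry*, 12:399–432, 1994.

Z. Kabluchko. An identity for the coefficients of characteristic polynomials of hyperplane arrangements. arXiv:2008.06719, 2020.

Z. Kabluchko and A. Tarasov. Absorption probabilities for random convex hulls: Distribution-freeness via the wall-crossing method. arXiv:2608.16752, 2026.

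D. A. Klain and G.-C. Rota. *Introduction to Geometric Probability*. Cambridge University Press, 1997.

J. Lawrence. Lopsided sets and orthant-intersection by convex sets. *Pacific Journal of Mathematics*, 104:155–173, 1983.

D. Lofano and G. Paolini. Euclidean matchings and minimality of hyperplane arrangements. *Discrete Mathematics*, 344, 2021.

J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

K. E. Morrison. From bocce to positivity: Some probabilistic linear algebra. *Mathematics Magazine*, 86:110–119, 2013.

L. Schläfli. Theorie der vielfachen Kontinuität. In *Gesammelte mathematische Abhandlungen*, vol. 1, pp. 167–387. Birkhäuser, 1950.

J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 11:109–111, 1962.

R. O. Winder. Partitions of $N$-space by hyperplanes. *SIAM Journal on Applied Mathematics*, 14:811–818, 1966.

T. Zaslavsky. Facing up to arrangements: Face-count formulas for partitions of space by hyperplanes. *Memoirs of the American Mathematical Society*, no. 154, 1975.

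## A Appendix: Decomposition into irreducibles

The inner product $(\mathbf u,\mathbf v)\mapsto\langle(\pi(g)\mathbf u)^\top\pi(g)\mathbf v\rangle_{g\in G}$ is $G$-invariant. With respect to it, the orthogonal complement of a stable subspace is stable. A nonzero stable subspace that is not irreducible therefore splits into two stable subspaces of smaller dimension. Repeating this expresses $\mathbb R^N$ as a direct sum of irreducibles.
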